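# GSPR: Globally Convergent Sparse Phase Retrieval via an Optimized Smoothing Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval asks for a $k$-sparse signal $x\in\mathbb C^n$ given the moduli of $m$ Gaussian measurements. The main theorem for the smoothing method SPRSF of Pinilla, Bacca and Arguello is a *local* error contraction. It assumes a spectral initial guess, known sparsity, no small nonzero entries, and $m\gtrsim k^2\log(mn)$. This paper proves a *global* error contraction. The smoothing parameter is optimized, a penalty of degree two is added, and the resulting cost is minimized by random coordinate descent. From **every** starting point, and without knowing $k$, the method reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ passes over the data after a logarithmic burn-in. It needs $m\gtrsim\Psi(x)\log n$, where $\Psi(x)\in[k,k^2]$ depends on the energy profile of $x$. With only $m\gtrsim k\log(en/k)$ measurements, a second choice of parameters gives linear convergence from every point whose cost is below that of the zero vector. In both regimes, the only local minimizers of the limiting cost are the exact solutions.

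## 1 Introduction

Detectors in optics and crystallography record the magnitude of a wave and lose its phase. Phase retrieval (PR) is the task of reconstructing a signal from such data.

For unstructured signals, the first guarantees for non-convex methods relied on a spectral initial guess [2]. That stage later turned out to be unnecessary: suitable costs have no spurious local minima [3, 4], and simple iterations converge from random or arbitrary points [5, 6]. These results require $m\gtrsim n$.

For sparse signals the regime of interest is $m\ll n$. Lifting succeeds with $O(k^2\log n)$ measurements, but uses $n^2$ variables [7]. Thresholded Wirtinger flow [8], SPARTA [9] and SPRSF [1] work with vectors, and begin by estimating a support and an eigenvector. Later work reduced the sample size for signals with uneven entries by designing better starting points [10, 11, 12], the sharpest of these bounds being that of Xu, Zhang and Wang [12]. If a point close to the signal is supplied, $O(k\log(en/k))$ measurements suffice [13]. All these non-convex guarantees depend on a special starting point.

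This paper removes that dependence. To the author's knowledge, Theorem 1 is the first guarantee of linear convergence to the exact signal from an arbitrary point for a non-convex descent method with $m\ll n$ Gaussian measurements. Its sample size is never of larger order than that of [12], and can be polynomially smaller.

Several ingredients are borrowed:

- The smoothed loss is from [1], which builds on [14]. Optimizing its parameter is analogous to the centering in the variance loss of [15].
- Taking the square root of the loss follows the square-root Lasso [16].
- Penalties of degree two that mix $\ell_1$ and $\ell_2$ norms appear in [17].
- The quantity $\Psi$, and the idea of capturing the energy of the signal gradually, come from work on sparse PCA [18].
- The passage from a descent inequality to a rate follows [19, 20]. Coordinate descent was applied to PR in [21].

## 2 Sparse Phase Retrieval Problem

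Let $n\ge3$, and fix a nonzero $x\in\mathbb C^n$ with at most $k$ nonzero entries. The data are independent vectors $a_i\sim\mathcal{CN}(0,I_n)$ and the amplitudes $q_i=|a_i^Hx|$, $i=1,\dots,m$. The error is $d_r(z,x)=\min_\theta\|z-e^{\mathrm i\theta}x\|$, where $\|\cdot\|$ is the Euclidean norm. The operator $\mathcal H_p$ keeps $p$ entries of largest modulus, and is the identity if $p\ge n$. Define

$$E_p=\frac{\|\mathcal H_p(x)\|^2}{\|x\|^2},\qquad \Psi(x)=\max_{1\le p\le k}\frac{p}{E_p^2}.\tag{1}$$

Since $E_k=1$ and $E_p\ge p/k$, one has $k\le\Psi(x)\le k^2$.

Only the $m_0=\lfloor m/2\rfloor$ measurements with the smallest amplitudes enter the loss. The next smallest amplitude is denoted by $\sigma$ and sets the scale. The symbol $\widehat{\mathbb E}$ is the average over the retained pairs $(a,q)$. We write $[f]_p=(\widehat{\mathbb E}|f|^p)^{1/p}$ and $\bar q=\widehat{\mathbb E}q$. Almost surely every $q_i$ is positive.

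## 3 Sparse Phase Retrieval Algorithm

### 3.1 Smoothing Stage

In [1], the smoothing parameter $\mu$ is reduced by an outside rule. Here it takes its best value at each point:

$$g(z,\mu)=\widehat{\mathbb E}\Big(\sqrt{|a^Hz|^2+\mu^2}-q\Big)^2,\qquad G(z)=\min_{\mu\ge0}g(z,\mu).\tag{2}$$

For a given $z$, let $\mu=\mu(z)$ be the minimizer and put

$$w=a^Hz,\quad \varphi=\sqrt{|w|^2+\mu^2},\quad \psi=1-q/\varphi,\quad J(u)=\operatorname{Re}\widehat{\mathbb E}[\psi\,\bar w\,a^Hu].$$

**Lemma 1.** *The minimizer is unique, $\varphi>0$, and for all $u,z'\in\mathbb C^n$,*

$$\widehat{\mathbb E}\psi\ge0,\qquad \mu\,\widehat{\mathbb E}\psi=0,\qquad \mu\le\bar q=\mu(0),\tag{3}$$

$$G(z+u)\le G(z)+2J(u)+[a^Hu]_2^2,\tag{4}$$

$$G(z')\ge G(z)+\widehat{\mathbb E}\big[\psi\,(|a^Hz'|^2-|w|^2)\big],\tag{5}$$

$$|J(u)|\le\sqrt{G(z)}\,[a^Hu]_2,\qquad \big|\sqrt{G(z+u)}-\sqrt{G(z)}\big|\le[a^Hu]_2.\tag{6}$$

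*Proof.* The function $y\mapsto(\sqrt y-q)^2$ is strictly convex, and its derivative $1-q/\sqrt y$ tends to $-\infty$ at zero. This gives uniqueness, $\varphi>0$, and the first two relations in (3). If $\mu>0$, then $1=\widehat{\mathbb E}[q/\varphi]\le\bar q/\mu$, with equality at $z=0$. The tangent inequality at $y=\varphi^2$, together with (3), gives (5). Convexity of $w\mapsto\sqrt{|w|^2+\mu^2}$ gives (4). This map is also 1-Lipschitz, and $|\psi w|\le|\varphi-q|$, which gives (6). ∎

For parameters $\lambda\in(0,1]$ and $\kappa\in[0,1/2]$, define three norms and a penalty by

$$L(z)=\lambda\|z\|_1,\quad M(z)=\sqrt{\|z\|^2+L(z)^2},\quad N(z)=L(z)+\kappa M(z),\quad P(z)=N(z)M(z).\tag{7}$$

The cost function is

$$F_\epsilon(z)=\sqrt{G(z)+\epsilon^2}+P(z)/\sigma.\tag{8}$$

When $G,L,M,N,P$ appear without an argument, they are evaluated at the current point $z$.

### 3.2 Thresholded Coordinate Stage

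For $z\ne0$, set $s=\sqrt{G+\epsilon^2}$, $\beta=\kappa+L/(2M)$ and $\gamma=M+2\beta L$. Then $\beta\le\min\{1,N/M\}$ and $M\le\gamma\le3M$. When $s>0$, the first-order model of $F_\epsilon$ at $z$ is

$$\ell(u)=\frac{J(u)}s+\frac{\Pi(u)}\sigma,\qquad \Pi(u)=2\beta\operatorname{Re}z^Hu+\gamma\big(L(z+u)-L(z)\big).\tag{9}$$

The function $\ell$ is convex and separable over the coordinates. Also $\ell(0)=0$ and $\Pi(\pm z)=\pm2P$. Furthermore,

$$P(z+u)-P(z)\le\Pi(u)+\beta M(u)^2+L(u)M(u).\tag{10}$$

To verify (10), let primes denote values at $z+u$, and combine the following three inequalities:

- $L'M'-LM\le M(L'-L)+L(M'-M)+L(u)M(u)$;
- $M'-M\le(M'^2-M^2)/(2M)$;
- $M'^2-M^2\le2\operatorname{Re}z^Hu+2L(L'-L)+M(u)^2$.

For a coordinate $j$ and $H>0$, let

$$\tau_H=\arg\min_{\tau\in\mathbb C}\{\ell(\tau e_j)+H|\tau|^2\}.\tag{11}$$

Explicitly, $z_j+\tau_H$ is the soft thresholding of $z_j-\nabla_j/(2H)$ at level $\lambda\gamma/(2\sigma H)$, where $\nabla=\widehat{\mathbb E}[\psi wa]/s+2\beta z/\sigma$. The parameter $\epsilon$ is controlled by the observable residual

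$$\operatorname{res}(z)=\sqrt{G(z)}+L\big(z-\mathcal H_{\hat k}(z)\big),\qquad \hat k=\lfloor\lambda^{-2}\rfloor.\tag{12}$$

**Algorithm 1 (GSPR).** Take any $z=z^{(0)}\in\mathbb C^n$, and set $\epsilon=\epsilon_{(0)}=\min\{\operatorname{res}(0),\operatorname{res}(z^{(0)})\}$. For $t=0,1,\dots$:

1. If $\epsilon=0$, stop. All later iterates are defined to equal $z$.
2. Draw $j$ uniformly from $\{1,\dots,n\}$.
3. Form the candidate increments $0$ and $\sigma/m$. If $z\neq0$, add $\tau_H$ for each *grid value* $H=2^i(1/s+\beta/\sigma)$, where $i\in\mathbb Z$ and $|i|\le\log_2m$.
4. Choose the candidate $\tau$ with the smallest $F_\epsilon(z+\tau e_j)$, and set $z\leftarrow z^{(t+1)}=z+\tau e_j$.
5. Set $\epsilon\leftarrow\min\{\epsilon,\operatorname{res}(z)\}$.

If the products $a_i^Hz$ and the norms of $z$ are stored, an iteration solves $O(\log m)$ problems of the form (2). Each is convex in the single variable $\mu^2$, has a derivative that costs $O(m)$ operations, and is assumed to be solved exactly. A *pass* consists of $n$ iterations and is the counterpart of one full gradient step.

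### 3.3 Convergence Conditions

There are universal constants $K,C_0,C_1,c_1,c_2>0$ and $\delta,\eta\in(0,1)$ for which the following theorems hold. Two settings are considered. In neither does the algorithm use $k$ or $\Psi(x)$.

| Setting | $\lambda$ | $\kappa$ | Measurements |
|---|---|---|---|
| A | $K\sqrt{\log(n)/m}$ | $0$ | $m\ge C_0\Psi(x)\log n$ |
| B | $K\sqrt{\log(e+n/m)/m}$ | $\delta$ | $m\ge C_0k\log(en/k)$ |

The symbol $\mathbb E_{\rm alg}$ denotes expectation over the coordinates drawn by the algorithm.

**Theorem 1 (Global error contraction).** *In Setting A, with probability at least $1-n^{-10}$ over the measurements, the following holds simultaneously for all $z^{(0)}\in\mathbb C^n$ and all integers $T\ge0$:*

$$\mathbb E_{\rm alg}\,d_r(z^{(nT)},x)\le(1-\eta)^{T-T_0}\|x\|,\tag{13}$$

*where $T_0=C_1\log\big(m+\|z^{(0)}\|_1/\|x\|\big)$.*

The starting point may therefore be zero, dense, orthogonal to $x$, or chosen by an adversary who has seen the data. The next theorem describes what remains true at the sample size of ordinary compressed sensing.

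**Theorem 2 (Contraction with $k\log(en/k)$ measurements).** *In Setting B, with probability at least $1-e^{-c_1m}$, the following holds for all $z^{(0)}$.*

1. *Almost surely, either $d_r(z^{(t)},x)\to0$ or $z^{(t)}\to0$.*
2. *If $\vartheta=\big(F_{\epsilon_{(0)}}(0)-F_{\epsilon_{(0)}}(z^{(0)})\big)/\|x\|$ is positive, then (13) holds with $T_0=C_1\log(4/\vartheta)$.*
3. *If $z^{(0)}$ is $k$-sparse and $d_r(z^{(0)},x)\le c_2\|x\|$, then $\vartheta\ge c_2$.*

Both theorems remain valid if Step 4 is replaced by any update that does at least as well, such as exact minimization along coordinate $j$. The same estimates describe the limiting cost.

**Theorem 3 (Global geometry).** *On the event of Theorem 1 or Theorem 2, the local minimizers of $F_0$ are exactly the points $e^{\mathrm i\theta}x$. Every other nonzero point has a direction of strict first-order descent.*

The three theorems are proved in Appendix E, using the estimates of Appendices A–D.

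## 4 Advantages of the Proposed Approach

The table compares the guarantees, omitting constants.

| Result | Starting point | Measurements |
|---|---|---|
| [1, Theorem 1], nonzero entries $\gtrsim\lVert x\rVert/\sqrt k$ | support estimate and eigenvector | $k^2\log(mn)$ |
| [12] | spectral pursuit | $\min_p\max\{p^2/E_p^2,\ k/E_p\}\log n$ |
| **Theorem 1** | **arbitrary** | $\Psi(x)\log n$ |
| [13], real signals | assumed close to $x$ | $k\log(en/k)$ |
| **Theorem 2** | any point with lower cost than $0$ | $k\log(en/k)$ |

The sample size in Theorem 1 never exceeds the order of that in [12]. Indeed, both $E_p$ and $p/E_p$ are nondecreasing. Hence $p'/E_{p'}^2\le p^2/E_p^2$ for $p'\le p$, and $p'/E_{p'}^2\le k/E_p$ for $p<p'\le k$. If the $j$-th largest squared modulus is proportional to $j^{-1/2}$, then $E_p\asymp\sqrt{p/k}$. In that case Theorem 1 needs $k\log n$ measurements, whereas the bound of [12] is $k^{4/3}\log n$.

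The mechanism is as follows. Because $\mu$ is optimized, the quadratic term of $G$ at the origin is close to a negative multiple of $|x^Hz|^2$, with no multiple of $\|z\|^2$. Only sampling noise can then reward a direction unrelated to $x$, and the penalty has the shape and degree needed to cancel that noise. A poor iterate shrinks instead of settling on a wrong support.

Two qualifications apply to the comparison with [1]. First, the failure probability in Theorem 1 is polynomially small, as in [12], while [1] states an exponentially small one. Second, no claim is made about the SPRSF iteration itself, and its analysis is not used. The contraction factor derived in [1, Appendix B] for step size $\tau$ is at least $2\sqrt2|1-2\tau|+8\tau>1$, so an independent argument is needed.

## 5 Conclusion

With an optimized smoothing parameter and a matching penalty, the local contraction stated in [1] can be replaced by a global one. The initialization stage, the knowledge of $k$ and the lower bound on the nonzero entries are all removed.

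For flat signals, Theorem 1 still needs $k^2\log n$ measurements, in line with the conjectured computational barrier for sparse PCA [22]. Theorem 2 shows that, with $k\log(en/k)$ measurements, the only remaining difficulty is to find one point that is better than zero. The constants have not been optimized, and no simulations are reported.

## Appendix A: Probabilistic Estimates

The algorithm is equivariant under scaling, so assume $\|x\|=1$ from now on.

Three small universal constants $\rho_0,r,\delta$ are chosen in this order, each sufficiently small in terms of the earlier ones. Then $K$ is chosen, and finally $C_0$. Positive constants $c,C$ do not depend on these choices, while $c_*,C_*$ may depend on $\rho_0,r,\delta$. For large $C_0$, the number $m$ exceeds any given constant, and

$$\lambda\ge m^{-1/2},\quad \lambda\sqrt k\le\delta,\quad \kappa\le\delta,\quad\text{and, in Setting A,}\quad\lambda\sqrt{\Psi(x)}\le\delta.\tag{14}$$

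A $k$-sparse unit vector $u$ therefore has $L(u)\le\delta$, $M(u)\le\sqrt2$ and $N(u)\le3\delta$. Every $u\ne0$ satisfies $\kappa+\lambda/2\le N(u)/M(u)\le2$.

Given $\sigma$ and the set of retained indices, the retained vectors are independent, with the law of $a\sim\mathcal{CN}(0,I_n)$ conditioned on $|a^Hx|<\sigma$. Let $\mathbb E$ refer to this law, and let $U=a^Hx$, so that $q=|U|$. For fixed $u$, the variable $a^Hu$ is $(x^Hu)U$ plus an independent centered complex Gaussian of variance at most $\|u\|^2$.

Let $G_*$ be defined as in (2), with $\mathbb E$ in place of $\widehat{\mathbb E}$. Put

$$Q=\widehat{\mathbb E}[(1-q/\bar q)aa^H],\qquad b=\operatorname{Cov}(q,q^2)/\bar q,$$

where the covariance is taken under $\mathbb E$. Finally, let $u_p=\mathcal H_p(x)/\sqrt{E_p}$ and $\mathcal U=\{e_1,\dots,e_n,u_1,\dots,u_k\}$. Note that $u_k=x$.

**Lemma 2.** *With probability at least $1-n^{-10}$ in Setting A, and at least $1-e^{-c_1m}$ in Setting B, the following hold for all $u,v\in\mathbb C^n$.*

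- **(a)** *$\sigma\in[1/2,1]$, and $\bar q,G(0),b\in[c,C]$.*
- **(b)** *$[a^Hu]_2^2\le\|u\|^2+\delta M(u)^2\le 2M(u)^2$.*
- **(c)** *$|u^H(Q+bxx^H)v|\le\delta\big(N(u)M(v)+N(v)M(u)\big)$.*
- **(d)** *If $u^Hv$ and $\nu$ are real, then $\widehat{\mathbb E}\big[q\,|\operatorname{Re}(\overline{a^Hu}\,a^Hv)+\nu|\big]\ge c\|u\|\|v\|-\delta M(u)M(v)$.*
- **(e)** *If $M(u)\le1/\delta$, then $|G(u)-G_*(u)|\le\delta$.*
- **(f)** *If $M(u)\le1$ and $1\le R\le1/\delta$, then $\widehat{\mathbb E}(|a^Hu|-Rq)_+^2\le C/R+\delta$.*
- **(g)** *If $u\in\mathcal U$ and $\xi\in[0,1]^{m_0}$, then $[\xi\,a^Hu]_2\le C[\xi]_4+\lambda+\kappa$.*

*Proof.* Before conditioning, the median of $q$ is $\sqrt{\log2}\in(1/2,1)$. Hoeffding's inequality gives $\sigma\in[1/2,1]$ with probability at least $1-2e^{-cm}$. Condition on such a $\sigma$. The quantities $\mathbb Eq$, $\operatorname{Var}q$ and $\operatorname{Cov}(q,q^2)$ are positive and continuous in $\sigma$, and $G(0)$ is the sample variance of $q$. Hoeffding's inequality therefore gives (a).

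*The empirical process bound.* The following statement is obtained from [23, Theorem 5.5] by polarization and the majorizing measure theorem [24]. Let $f_t,f'_t$ be real functions of $a$, indexed by a Euclidean set of Gaussian width at most $\zeta\sqrt m$, where $m^{-1/2}\le\zeta\le1$. Suppose that both families have sub-Gaussian norms at most $A$, and increments of sub-Gaussian norm at most $A\|t-t'\|$. Then

$$\sup_t|(\widehat{\mathbb E}-\mathbb E)f_tf'_t|\le CA^2\zeta\quad\text{with probability at least }1-2e^{-\zeta^2m}.\tag{15}$$

Let $\delta_1=c\delta^3$ with $c$ small. For dyadic $\theta\in[(\lambda+\kappa)/2,2]$, let $\mathcal T_\theta=\{u:M(u)\le1,\ N(u)\le\theta\}$. For $Y\sim\mathcal{CN}(0,I_n)$ and $y>0$,

$$\operatorname{Re}Y^Hu\le y\|u\|_1+\|(|Y|-y)_+\|\,\|u\|,$$

and $\|(|Y|-y)_+\|^2$ has mean at most $ne^{-y^2}$. Take $y=\delta_1\lambda\sqrt m$, with $K$ large. Then $ne^{-y^2}\le1$ in Setting A, and $ne^{-y^2}\le me^{1-\delta_1^2K^2}$ in Setting B. In both settings,

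$$\max\{1,\sqrt n\,e^{-y^2/2}\}\le\delta_1\theta\sqrt m.$$

Hence $\mathcal T_\theta\times\mathcal T_\theta\times[0,1]^2$ has width at most $C\delta_1\theta\sqrt m$, and (15) applies with $\zeta=C\delta_1\theta$. The set $\mathcal T_2$ is the whole unit ball of $M$.

*Items (b), (e), (f).* Apply (15) with $\theta=2$ and $A\le C/\delta$, treating $\mu$ and $\delta R$ as scalar indices. For (b), use $\mathbb E|a^Hu|^2\le\|u\|^2$. For (e), both minima over $\mu$ are attained in $[0,1]$, because $q\le1$. For (f), the population mean is at most $\mathbb E[|a^Hu|^3/(Rq)]\le C/R$. This uses $\mathbb E[1/q]\le C$ and the independence of $q$ from the Gaussian part of $a^Hu$.

*Item (c).* One has $\mathbb E[(\mathbb Eq-q)aa^H]=-\operatorname{Cov}(q,q^2)xx^H$. Thus

$$\bar q\,(Q+bxx^H)=(\widehat{\mathbb E}-\mathbb E)[(\mathbb Eq-q)aa^H]+(\bar q-\mathbb Eq)\,\widehat{\mathbb E}[aa^H].$$

Normalize $M(u)=M(v)=1$, and choose $\theta$ with $\max\{N(u),N(v)\}\in(\theta/2,\theta]$. By (15), applied to real and imaginary parts, the first term contributes at most $C\delta_1\theta$. So does the second, by (b) and the Hoeffding bound $|\bar q-\mathbb Eq|\le\delta_1(\lambda+\kappa)$.

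*Item (d).* Normalize in the same way. For $|\nu|\ge C$, the claim follows from (a) and (b). Otherwise write $\nu=\mu_+^2-\mu_-^2$ with bounded $\mu_\pm\ge0$, and put $f_\pm=(|a^H(u\pm v)/2|^2+\mu_\pm^2)^{1/2}$. The integrand is $q|f_+-f_-|\cdot(f_++f_-)$, so (15) bounds the deviation by $\delta$.

The population mean is $\mathbb E[q|a^HSa+\nu|]$, where $S=(uv^H+vu^H)/2$ satisfies $\|S\|_F^2\ge\|u\|^2\|v\|^2/2$. It is at least the unconditioned Gaussian mean of $q\mathbf 1_{\{q<1/2\}}|a^HSa+\nu|$. After a unitary change of basis, $x=e_1$ and $S$ is supported on the first three coordinates. The last mean is then a fixed norm on the finite-dimensional space of pairs $(S,\nu)$, so it is at least $c\|S\|_F$.

*Item (g).* Let $Y\in\mathbb C^{m_0}$ collect the Gaussian parts of the $a_i^Hu$. Markov's inequality gives $[Y]_4^4\le4$ with probability at least $1/2$. By Gaussian isoperimetry, outside an event of probability $e^{-(\lambda+\kappa)^2m_0}$ one can write $Y=Y'+Y''$ with $[Y']_4^4\le4$ and $[Y'']_2\le\lambda+\kappa$. Hölder's inequality and $|U|\le1$ give the claim for all $\xi$ at once.

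Summing over $\theta$ and $\mathcal U$, the total failure probability is at most $Cn\exp(-c\delta_1^2(\lambda+\kappa)^2m)$. This gives the stated probabilities for large $K$ and $C_0$. ∎

The rest of the paper works on the event of Lemma 2. This event is unchanged when $x$ is multiplied by a phase.

## Appendix B: Comparison of the Error Measures

Given $z$, choose the phase of $x$ so that $\alpha=x^Hz\ge0$. Put

$$h=x-z,\qquad v=z-\alpha x,\qquad W=F_\epsilon(z)-F_0(x),\qquad D=F_\epsilon(z)-F_\epsilon(0).$$

Then $\|h\|=d_r(z,x)$. Splitting $h$ over the support of $x$ and its complement gives

$$L(z)-L(x)\ge L(h)-2\delta\|h\|.\tag{16}$$

Call $h$ *spread* if $L(h)>10\|h\|$, and *compressible* otherwise.

**Lemma 3.**

1. *If $h$ is spread, then $M(z)\ge1/2$. If $h$ is compressible, then $M(h)\le11\|h\|$ and $\sqrt G\ge c\|h\|$.*
2. *$cM(h)\le\operatorname{res}(z)\le3M(h)$.*
3. *$cM(h)\le W\le\epsilon+CM(h)(1+M(h))$.*
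4. *Along Algorithm 1, $W$ and $D$ are nonincreasing, and at the start of each iteration*

$$c\min\{1,M(h)\}\le\epsilon\le\min\{1,3M(h)\}.\tag{17}$$

*Proof.* (1) Suppose $h$ is spread. If $\|h\|\le1/2$, then $\|z\|\ge1/2$. Otherwise $L(z)\ge L(h)-\delta\ge1$.

Suppose $h$ is compressible. Then $M(h)\le11\|h\|$. Since $\|x+z\|\ge\max\{1,\|h\|\}$, also $M(x+z)\le C\|x+z\|$. The number $h^H(x+z)$ is real, and

$$q^2-\varphi^2=\operatorname{Re}\big(\overline{a^Hh}\,a^H(x+z)\big)-\mu^2.$$

By Cauchy–Schwarz and (d),

$$\sqrt G(\sqrt G+2)\ge\widehat{\mathbb E}[q|\varphi^2-q^2|]\ge c\|h\|\max\{1,\|h\|\}.$$

Considering $G\le1$ and $G>1$ separately gives $\sqrt G\ge c\|h\|$.

(2) By (6) and (b), $\sqrt G\le2M(h)$. Since $\hat k\ge k$, also $L(z-\mathcal H_{\hat k}z)\le L(h)$. This proves the upper bound. Splitting over the union of the supports of $x$ and $\mathcal H_{\hat k}z$ gives $L(h)\le L(z-\mathcal H_{\hat k}z)+2\|h\|$. This proves the lower bound for spread $h$, and part 1 covers the other case.

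(3) The upper bound follows from $\sqrt G\le2M(h)$ and the identity

$$P(z)-P(x)=M(z)\big(N(z)-N(x)\big)+N(x)\big(M(z)-M(x)\big).$$

By (16), the same identity gives

$$P(z)-P(x)\ge M(z)\big(L(h)-3\delta M(h)\big)-3\delta M(h).$$

For spread $h$, this is at least $cM(h)$. If $M(z)\le3$, it is at least $-12\delta M(h)$. If $M(z)>3$, then $M(h)\ge1$ and $P(z)-P(x)\ge-P(x)\ge-5\delta M(h)$. For compressible $h$, adding $\sqrt G\ge cM(h)$ completes the lower bound.

(4) Step 4 lowers $W$ and $D$ by the same nonnegative amount. Step 5 does not increase $W$. If it changes $\epsilon$, then $G(z)<G(0)$, and lowering $\epsilon$ lowers $\sqrt{G(z)+\epsilon^2}-\sqrt{G(0)+\epsilon^2}$. So it does not increase $D$ either.

The upper bound in (17) follows from part 2 and $G(0)\le1$. For the lower bound, either $\epsilon=\sqrt{G(0)}\ge c$, or $\epsilon=\operatorname{res}(z')$ for the iterate $z'$ at which this value was set. In the second case, parts 2 and 3 give $W\le C\epsilon$ at that time. By monotonicity, $cM(h)\le W\le C\epsilon$ still holds. ∎

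## Appendix C: Descent Away from the Origin

Let $\Delta_j\ge0$ be the decrease of $F_\epsilon$ in Step 4 when coordinate $j$ is drawn, and let $\Gamma=\sum_j\Delta_j$. Define

$$\Phi_j(H)=\max_\tau\{-\ell(\tau e_j)-H|\tau|^2\}.$$

By separability and convexity, $\sum_j\Phi_j(H)\ge-\theta\ell(u)-\theta^2H\|u\|^2$ for all $u$ and all $\theta\in[0,1]$. Taking $\theta$ to be a small constant shows, for any $B>0$, that

$$\ell(u)\le-c_*B\ \text{ and }\ H\|u\|^2\le C_*B\quad\Longrightarrow\quad\sum_j\Phi_j(H)\ge c_*'B.\tag{18}$$

**Lemma 4.** *Suppose that $M(z)>r$, $h\ne0$, $s>0$ and $0\le\epsilon\le\min\{1,3M(h)\}$. Then $\ell(u)<0$ for some $u$. If (17) holds, then also $\Gamma\ge c_*W$.*

*Proof.* By (4), (10), (b), the bound $\lambda\le4\beta$ and concavity of the square root,

$$F_\epsilon(z+\tau e_j)\le F_\epsilon(z)+\ell(\tau e_j)+C(1/s+\beta)|\tau|^2.$$

There is therefore a grid value $H\le C(1/s+\beta)$ with $\Gamma\ge\sum_j\Phi_j(H)$. It suffices to verify the hypotheses of (18) for some $B\ge c_*W$. By (16),

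$$\Pi(h)\le2N\|h\|+6\delta M\|h\|-M\,L(h).\tag{19}$$

**Case 1: $h$ is spread.** Here $M\ge1/2$, $N\le2M$ and $M\ge c(1+M(h))$. By (6), (b) and (19),

$$\sigma\ell(h)\le\sigma[a^Hh]_2+\Pi(h)\le M\big(7\|h\|+2\sqrt\delta\,M(h)-L(h)\big)\le-cB,\tag{20}$$

where $B=M(h)(1+M(h))\ge cW$. The lower bound in (17) gives $H\|h\|^2\le CB$. This is the only use of that lower bound.

In the remaining cases $h$ is compressible, so $c\|h\|\le\sqrt G\le s\le C\|h\|$.

**Case 2: $\|h\|\le r$.** Let $y=a^Hh=U-w$. By (3),

$$-2J(h)=\widehat{\mathbb E}\big[\psi(\varphi^2-q^2+|y|^2)\big].$$

Each term satisfies

$$\psi(\varphi^2-q^2+|y|^2)\ge(\varphi-q)^2-6|\varphi-q|\,|y|\min\{1,2|y|/q\}.$$

Indeed, $\psi(\varphi^2-q^2)\ge(\varphi-q)^2$, which settles the case $\varphi\ge q$. If $|y|\le q/2$, then $\varphi\ge q/2$, so $|\psi|\le2|\varphi-q|/q$. Finally, suppose $\varphi<q<2|y|$. Then

$$\big|\varphi^2-q^2+|y|^2\big|=|\mu^2-2\operatorname{Re}\bar wy|\le4\varphi|y|,\qquad(\varphi-q)^2\le2|\varphi-q||y|,$$

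and the inequality follows again.

Next,

$$|y|\min\{1,2|y|/q\}\le4\sqrt r\,|y|+2(|y|-\sqrt r\,q)_+.$$

Apply (b), and apply (f) to $h/(11\|h\|)$ with $R=1/(11\sqrt r)$. They show that the right side has $[\cdot]_2$-norm at most $Cr^{1/4}\|h\|$. Therefore

$$2J(h)\le-G+Cr^{1/4}\sqrt G\,\|h\|\le-G/2.$$

By (19), $\Pi(h)\le C(r+\delta)\|h\|$. Thus $\ell(h)\le-c\|h\|$. Also $H\|h\|^2\le C\|h\|$ and $W\le C\|h\|$, so one can take $B=\|h\|$.

**Case 3: $G\ge4$.** By (3), $J(z)=\widehat{\mathbb E}[(\varphi-q)\varphi]\ge G-\sqrt G\ge G/2$. Hence

$$\ell(-z)=-J(z)/s-2P/\sigma\le-cF_\epsilon(z).$$

Since $\|z\|\le Cs$ and $\beta\|z\|^2\le P$, also $H\|z\|^2\le CF_\epsilon(z)$. Take $B=F_\epsilon(z)\ge W$.

**Case 4: $\|h\|>r$ and $G<4$.** Now $M,M(v),W\le C$, while $cr\le s\le3$ and $H\le C/r$. It is enough to find a bounded $u$ with $\ell(u)\le-c_*$.

Let $\omega=\|v\|$. We first show that

$$G_*(z+tv)-G_*(z)\ge ct\omega^4\qquad(0<t\le1).\tag{21}$$

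Assume $\omega>0$. Write $w=\alpha U+\omega Y$, where $Y,Y'\sim\mathcal{CN}(0,1)$ and $U,Y,Y'$ are independent. Jointly with $q$, the variable $a^H(z+tv)$ has the law of $w+\zeta Y'$, where $\zeta^2=(2t+t^2)\omega^2$. Let $\mu'\le1$ attain $G_*(z+tv)$, and let $\mathbb E'$ average over $Y'$. Put

$$Z=|w+\zeta Y'|^2+\mu'^2,\qquad Z_0=\mathbb E'Z=|w|^2+\zeta^2+\mu'^2.$$

Expanding the squares gives

$$\mathbb E'(\sqrt Z-q)^2=(\sqrt{Z_0}-q)^2+q\,\mathbb E'(\sqrt Z-\sqrt{Z_0})^2/\sqrt{Z_0}.$$

The first term on the right has mean at least $G_*(z)$. For the second, restrict to the event

$$|Y|\le1,\qquad 1\le|Y'|\le2,\qquad \operatorname{Re}(\bar wY')\ge|w|/2.$$

On this event, $Z,Z_0\le C$ and $Z-Z_0\ge\zeta|w|$. The conditions on $Y'$ have conditional probability at least $c$. So the second term has mean at least $c\zeta^2\,\mathbb E[q|w|^2\mathbf 1_{\{|Y|\le1\}}]\ge c\zeta^2\omega^2$. This proves (21).

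*Suppose $M(v)\ge r^5$.* Combining (4), (e) and (21) at $t=\sqrt\delta$ gives $J(v)\ge c\omega^4-C\sqrt\delta$. Also $\Pi(-v)\le\gamma(2\alpha\delta-L(v))$. Consequently

$$\ell(-v)\le-c\omega^4-rL(v)+C\sqrt\delta/r\le-c_*,$$

because $\omega^2+L(v)^2\ge r^{10}$ and $\delta$ is chosen after $r$.

*Suppose $M(v)<r^5$.* Then $\alpha\ge r/2$ and $P\le C(\delta+r^5)$. Moreover, $G(z/\alpha)\le[a^Hv]_2^2/\alpha^2\le8r^8$. By (5),

$$(\alpha^{-2}-1)J(z)\le G(z/\alpha)-G(z)\le-cr^2.$$

Thus $|J(z)|\ge cr^4$. One of the two numbers $\ell(\pm z)=\pm(J(z)/s+2P/\sigma)$ is therefore at most $-cr^4$. ∎

## Appendix D: Descent Near the Origin

Near the origin the slope of the cost can be very small. The next lemma obtains a universal rate by showing that the curvature along coordinates is then small as well.

**Lemma 5.** *Let $0\le\epsilon\le1$. If $0<M(z)\le r$, then $\ell(u)<0$ for some $u$, and $\Gamma\ge c_*(|D|+P)$. In addition, for $u\in\mathcal U$ and $\tau\in\mathbb C$,*

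$$F_\epsilon(\tau u)-F_\epsilon(0)\le|\tau|^2\big(-c|x^Hu|^2+CN(u)+C|\tau|^2\big).\tag{22}$$

*Proof.* **Step 1: an expansion.** In this step $z=0$ is allowed. By (6) and (a), $c\le s\le C$. Cauchy–Schwarz, used twice, and (3) give

$$\bar q^4\le\big(\widehat{\mathbb E}[q/\varphi]\,\widehat{\mathbb E}[q\varphi]\big)^2\le\bar q\,\widehat{\mathbb E}[q\varphi^2]\le\bar q^2\mu^2+2\bar qM^2.$$

Thus $0\le\bar q-\mu\le CM^2$. In particular $\varphi\ge\mu\ge c$, and $\widehat{\mathbb E}\psi=0$. Define

$$\chi=\psi-(1-q/\bar q)=\frac{q(\varphi-\bar q)}{\bar q\varphi},\qquad \xi=\frac{\sqrt q\,|w|}{\varphi}\in[0,1],\qquad V=\widehat{\mathbb E}[\chi|w|^2].$$

Then $|\chi|\le C$ and $\widehat{\mathbb E}\chi=0$, so

$$V=\widehat{\mathbb E}[\chi(\varphi^2-\bar q^2)]\ge\widehat{\mathbb E}[q(\varphi-\bar q)^2].\tag{23}$$

Moreover $J(u)=\operatorname{Re}z^HQu+\operatorname{Re}\widehat{\mathbb E}[\chi\bar w\,a^Hu]$, and hence $J(z)=z^HQz+V$.

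Let $u\in\mathcal U$, $y=\tau a^Hu$ and $\varphi'=\sqrt{|w+y|^2+\mu^2}$. There is an exact identity

$$(\varphi'-q)^2-(\varphi-q)^2=\psi\,(2\operatorname{Re}\bar wy+|y|^2)+q(\varphi'-\varphi)^2/\varphi.$$

Since $|\varphi'-\varphi|\le|y|\min\{1,(2|w|+|y|)/\varphi\}$, the last term is at most $C|y|^2(\xi^2+\xi'^2)$, where $\xi'=\min\{1,|y|\}$.

Put $X=[\xi'a^Hu]_2$. Then $[\xi']_4\le\sqrt{|\tau|X}$, so (g) gives $X\le C\sqrt{|\tau|X}+\lambda+\kappa$. Hence $X\le C(|\tau|+\lambda+\kappa)$, and

$$G(z+\tau u)\le G+2J(\tau u)+|\tau|^2\Big(u^HQu+\widehat{\mathbb E}\big[|\chi||a^Hu|^2\big]+C[\xi a^Hu]_2^2+C(|\tau|+\lambda+\kappa)^2\Big).\tag{24}$$

At $z=0$, the quantities $J,\chi,\xi$ vanish. Then (24), (c) and $\lambda+\kappa\le N(u)\le3\delta$ give (22).

**Step 2: the local scale.** From now on $z\ne0$. Set

$$B=\alpha^2+V+P,\qquad \rho=\sqrt B/M.$$

We claim that

$$\rho\le C,\qquad \max\{\beta,\ \kappa+\lambda/2\}\le N/M\le\rho^2,\qquad \sqrt V\le\rho M,\qquad M\le C\rho.\tag{25}$$

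The first three relations follow from the definitions and $V\le CM^2$. For the last, apply (d) with both vectors equal to $z$, and use (23):

$$c\|z\|^2-\delta M^2\le\widehat{\mathbb E}[q|\varphi^2-\bar q^2|]\le C\sqrt V\le C\rho M.$$

This proves $M\le C\rho$ when $\|z\|\ge M/2$. Otherwise $L\ge M/2$, so $\rho^2\ge1/2$ and the claim is immediate.

Inequality (5), applied at $0$ and at $z$, gives $z^HQz\le G(z)-G(0)\le J(z)$. By (c), it follows that $|D|\le CB$. It therefore suffices to find a descent direction and to prove $\Gamma\ge c_*B$.

Since $|w|^2/\varphi^2\le2(\varphi-\mu)/\varphi$, one has $\xi^2\le Cq(|\varphi-\bar q|+M^2)$. Thus $[\xi]_4^2\le C(\sqrt V+M^2)\le C\rho M$. Also $|\chi w|\le C\sqrt q\,|\varphi-\bar q|\,\xi$. By (g), (23) and (25), every $u\in\mathcal U$ satisfies

$$[\xi a^Hu]_2\le C\min\{\rho,\sqrt r\},\qquad \big|\widehat{\mathbb E}[\chi\bar w\,a^Hu]\big|\le C\rho M\min\{\rho,\sqrt r\}.\tag{26}$$

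Next, $[\chi]_2\le C\sqrt V\le C\rho^2$. Applying (g) to a constant multiple of $\sqrt{|\chi|}$ gives $\widehat{\mathbb E}[|\chi||a^He_j|^2]\le C\rho^2$. By (c), $Q_{jj}\le C\rho^2$. Now (24) and (10) yield a universal $C_2\ge1$ such that

$$F_\epsilon(z+\tau e_j)\le F_\epsilon(z)+\ell(\tau e_j)+C_2(\rho^2+|\tau|^2)|\tau|^2.\tag{27}$$

**Step 3: there is a vector $u$ with $\|u\|\le M$ and $\ell(u)\le-cB$.** One has $s\ell(z)=z^HQz+V+2sP/\sigma$ and $|z^HQz+b\alpha^2|\le2\delta P$. Therefore

$$c(V+P)-C\alpha^2\le s\ell(z)\le C(V+P)-c\alpha^2.$$

For a small universal $c_3$, the choice $u=-z$ works if $\alpha^2<c_3B$, and $u=z$ works if $V+P<c_3B$. So assume that $\alpha^2\ge c_3B$ and $V+P\ge c_3B$.

*Suppose $\rho<\rho_0$.* Let $p=\min\{k,\lceil\rho^4/\lambda^2\rceil\}$. By (25), $L(u_p)\le\lambda\sqrt p\le3\rho^2$ and $N(u_p)\le5\rho^2$. Furthermore,

$$x^Hu_p=\sqrt{E_p}\ge\rho/\rho_0.$$

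This is clear if $p=k$. That is always the case in Setting B, where $\rho^4\ge\delta^2\ge\lambda^2k$. In Setting A with $p<k$, it follows from

$$E_p\ge\sqrt{p/\Psi(x)}\ge\frac{\rho^2}{\lambda\sqrt{\Psi(x)}}\ge\frac{\rho^2}\delta.$$

Take $u=Mu_p$. By (c), (25) and (26),

$$J(u)\le-b\alpha M\sqrt{E_p}+CB,\qquad \Pi(u)\le2\beta M^2+\gamma L(u)\le11B.$$

Since $\alpha\ge\sqrt{c_3}\,\rho M$, it follows that $\ell(u)\le(C-c/\rho_0)B$. Fix $\rho_0$ so small that this is at most $-B$.

*Suppose $\rho\ge\rho_0$.* Take $u=\alpha x-z$. Then $x^Hu=0$ and $M(u)\le3M$. By (c), and by (26) applied to $x\in\mathcal U$,

$$J(u)\le-V+C(\delta+\sqrt r)M^2,\qquad \Pi(u)\le\gamma(\alpha\delta-L)\le4\delta M^2-P.$$

Hence $\ell(u)\le-c\,c_3B+C\sqrt r\,B/\rho_0^2$. This is at most $-cB$, because $r$ is chosen after $\rho_0$.

**Step 4: the gain of the algorithm.** The grid covers the range $[C/m,cm]$, and $m^{-1/2}/2\le\rho^2\le C$. So it contains a value $H_1\in[2C_2\rho^2,4C_2\rho^2]$. By (27), $\Delta_j\ge\Phi_j(H)$ whenever $H\ge H_1$ is a grid value with $|\tau_H|\le\rho$.

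If $|\tau_{H_1}|\le\rho$ for every coordinate, then Step 3 and (18) give $\Gamma\ge c_*B$, since $H_1M^2\le CB$.

Otherwise, fix $j$ with $|\tau_{H_1}|>\rho$. Since $|\psi|\le C$, the map $\tau\mapsto\ell(\tau e_j)$ is $CM$-Lipschitz. Thus $|\tau_H|\le CM/H\le C\rho/H$, and there is a first grid value $H>H_1$ with $|\tau_H|\le\rho$.

Testing the point $\tau_{H/2}/2$ gives $\Phi_j(H)\ge\Phi_j(H/2)/2$. Strong convexity gives $\Phi_j(H/2)\ge(H/2)|\tau_{H/2}|^2$. Therefore

$$\Gamma\ge\Delta_j\ge H\rho^2/4\ge c\rho^4\ge cB,$$

where the last inequality uses $M\le C\rho$. ∎

## Appendix E: Proofs of Theorems 1, 2 and 3

**A potential function.** Suppose that, for some $\theta\in(0,2]$, every iteration before stopping satisfies

$$\Gamma\ge c_*\min\{W,\ |D|+\theta\}.\tag{28}$$

Define the increasing function

$$\phi(D)=\exp\int_0^D\frac{dy}{\theta+|y|},$$

and let $\Xi=W\phi(D)$. By Lemma 3, neither factor of $\Xi$ ever increases.

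If $\Gamma\ge c_*W$, one iteration reduces the conditional mean of $W$ by the factor $1-c_*/n$.

Otherwise $\Gamma\ge c_*A$, where $A=|D|+\theta$. On $[D-A,D]$ the integrand is at least $1/(2A)$, so

$$\phi(D-\Delta_j)\le\phi(D)\Big(1-\frac{\min\{\Delta_j,A\}}{4A}\Big).$$

Since $\sum_j\min\{\Delta_j,A\}\ge\min\{\Gamma,A\}$, the conditional mean of $\phi(D)$ is reduced by a factor $1-c_*/n$.

In both cases the conditional mean of $\Xi$ is reduced by that factor. After stopping, $\Xi=0$ by Lemma 3. Since $D\ge-2$, one always has $\phi(D)\ge\theta/4$. Using $d_r(z,x)\le CW$, we obtain

$$\mathbb E_{\rm alg}\,d_r(z^{(nT)},x)\le C\theta^{-1}W_{(0)}\,\phi(D_{(0)})\,e^{-c_*T}.\tag{29}$$

**Proof of Theorem 1.** We verify (28) with $\theta=m^{-9}$. If $M(z)>r$, use Lemma 4. If $m^{-4}\le M(z)\le r$, use Lemma 5 and $P\ge\lambda M^2/2\ge m^{-9}$.

Suppose $M(z)<m^{-4}$, and let $j$ index a largest entry of $x$. By (1) and (14),

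$$|x_j|^2=E_1\ge\Psi(x)^{-1/2}\ge\lambda/\delta.$$

Since $N(e_j)=\lambda$, inequality (22) with $\tau=\sigma/m$ gives

$$F_\epsilon(\tau e_j)-F_\epsilon(0)\le-8\lambda\tau^2\le-2m^{-3}.$$

By (6) and (b), $F_\epsilon$ is $C$-Lipschitz for the norm $M$ on the unit ball of that norm. Hence $\Delta_j\ge2m^{-3}-Cm^{-4}\ge m^{-3}$, while $|D|\le Cm^{-4}$. This proves (28).

Finally, $D_{(0)}\le W_{(0)}\le C(1+\|z^{(0)}\|_1)^2$ and $\phi(D_{(0)})\le(1+W_{(0)})/\theta$. The right side of (29) is thus at most

$$Cm^{18}(1+\|z^{(0)}\|_1)^4e^{-c_*T},$$

which gives (13). ∎

**Proof of Theorem 2.** (1) Each iteration lowers the conditional mean of $W\ge0$ by at least $\Gamma/n$. So $\sum_t\Gamma_{(t)}$ has finite mean, and $\Gamma_{(t)}\to0$ almost surely. If $W_{(t)}\to0$, then $d_r(z^{(t)},x)\to0$. Otherwise $W_{(t)}$ is bounded below by a positive number, and Lemma 4 forces $M(z^{(t)})\le r$ for all large $t$. Lemma 5 then gives $P(z^{(t)})\to0$, so $z^{(t)}\to0$.

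(2) By monotonicity, $D\le-\vartheta$ at all times, and in particular $z\ne0$. Lemmas 4 and 5 give (28) with $\theta=\vartheta\le2$. Since $W_{(0)}\le2$ and $\phi(D_{(0)})\le1$, the claim follows from (29).

(3) Here $h$ is $2k$-sparse, so $M(h)\le2\|h\|$. Lemma 3 gives $F_{\epsilon_{(0)}}(z^{(0)})\le C(\|h\|+\delta)$, whereas $F_{\epsilon_{(0)}}(0)\ge c$. Choose $c_2$ small. ∎

**Proof of Theorem 3.** Take $\epsilon=0$. By Lemma 3, the global minimizers are exactly the points $e^{\mathrm i\theta}x$. By (22) with $u=x$, the origin is not a local minimizer.

Let $z$ be any other point. If $G(z)>0$, Lemma 4 or Lemma 5 provides $u$ with $\ell(u)<0$. By (4), (10) and convexity of $\ell$,

$$F_0(z+tu)\le F_0(z)+t\ell(u)+O(t^2)\qquad(t\downarrow0).$$

If $G(z)=0$, then $h$ is spread by Lemma 3. In that case (6) and (10) give

$$F_0(z+th)\le F_0(z)+t\big([a^Hh]_2+\Pi(h)/\sigma\big)+O(t^2).$$

The coefficient of $t$ is negative by the last two inequalities in (20), which do not involve $s$. ∎
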